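# Semi-Supervised Learning with an Unknown Measurement Error Law: Dimension-Free Label Rates and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates are often recorded with additive error of unknown law, and labels are far scarcer than these noisy proxies. We show that unlabeled proxies can remove the curse of dimensionality from the label complexity, although they identify neither the latent law nor the error law. The noise level is fixed, the latent law is arbitrary on a ball, and there are no replicates. Take $n$ labels among $N$ proxies in $\mathbb R^d$, a $\beta$-Hölder error density with Gaussian tails, and a linear, polynomial or Gaussian-kernel regression function. For $N$ polynomial in $n$, the minimax excess prediction risk is
$$n^{-(2\beta+d)/(2\beta+2d)}+N^{-2\beta/(2\beta+d)},$$
up to an arbitrarily small loss in the exponents. In growing dimension, $O(d\log d)$ labels can replace $2^{d-2}$. For Hölder and Matérn regression classes, by contrast, polynomially many unlabeled proxies leave the supervised exponent unchanged. The main tool is a stability inequality for convolutions that needs no lower bound on any Fourier transform.

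## 1. Introduction

Semi-supervised learning (SSL) asks how many labels can be saved by observing unlabeled covariates. Proven savings usually rest on a postulated link between the covariate law and the regression function, such as identifiable mixtures, clusters or density-sensitive smoothness (Castelli and Cover, 1995; Singh et al., 2008; Azizyan et al., 2013). Even plausible links may leave the minimax rate unchanged (Lafferty and Wasserman, 2007). Göpfert et al. (2019) argue that a convincing gain must hold on a fixed class, use a finite unlabeled sample, and beat every supervised method.

Kim and Kim (2026) ask whether unlabeled data help when each covariate is a noisy proxy produced by a possibly unknown mechanism. They analyze ridge regression on kernel eigenfeatures learned from the proxies. Their bound contains a proxy term that shrinks with neither sample size. When that term is negligible, they recover the rate that kernel ridge regression attains from clean labeled data (Caponnetto and De Vito, 2007). This leaves open whether unlabeled proxies ever beat supervised learning, and what happens when the error does not vanish.

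We answer both questions for additive error of unknown law. The proxy density is the convolution of the latent law and the error density. Seen through this convolution, the latent law has a short description, while the error density has none. We show that a candidate latent law and the proxy density together determine the error density well enough for prediction. The labels therefore only have to choose among short descriptions.

### 1.1 Measurement Error with an Unknown Error Law

Classical errors-in-variables theory assumes a known error law or additional measurements (Fan and Truong, 1993; Carroll et al., 2009). When training and test errors share a law, the usual approach to prediction is to regress the response directly on the proxy. Schennach and Hu (2013) prove identification from labeled data without side information. Gassiat et al. (2022) deconvolve with unknown noise having independent blocks, at logarithmic rates. Dang et al. (2026) find minimax prediction rates in a supervised Gaussian linear model with isotropic error. To our knowledge, no earlier work gives a semi-supervised minimax rate under an unknown nonparametric error law.

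Several of our ingredients are borrowed. The idea that a common cause of covariate and label can make unlabeled data useful appears in Schölkopf et al. (2012). Building a small cover from unlabeled data and selecting with labels follows Balcan and Blum (2010). Our sparse approximations use Maurey's sampling argument (Pisier, 1981) and its higher-order form due to Siegel and Xu (2024). Our stability inequality is related to the regret–Hellinger bounds of Jiang and Zhang (2009) and Chen and Wu (2026), where the noise is known and Gaussian. Its qualitative ancestor is the convolution theorem of Titchmarsh (1926).

### 1.2 Main results and contributions

First, we convert any estimator of the proxy density into a predictor. Up to logarithms and a small loss in exponent, its excess risk is the squared density error plus $(d/n)^{1/2}$. The roughness of the error law affects the label cost only logarithmically. This gives an exponential separation from supervised learning.

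Second, we determine the minimax exponents in both $n$ and $N$ for Hölder error densities. The label exponent exceeds $1/2$ in every dimension. It equals the worst-case exponent of a supervised learner who is told the error law.

Third, we show that the gain depends on the kernel. It holds for Gaussian and polynomial kernels and disappears for Matérn kernels of every order.

## 2. Set Up and Notation

Let $X\sim P$ on $\mathbb R^d$, and let $Z$ be independent of $X$ with density $K$. The model is
$$Y=f(X)+\mu,\qquad \widehat X=X+Z,$$
where $P$, $K$ and $f$ are all unknown. We observe independent data $\{(\widehat X_i,Y_i)\}_{i=1}^n\cup\{\widehat X_i\}_{i=n+1}^N$. The proxy density $p$ and the Bayes predictor $r$ are
$$p=P*K,\qquad r(w)=\mathbb E[Y\mid\widehat X=w]=\frac{u(w)}{p(w)},\qquad u=(fP)*K.$$
The excess squared prediction risk of $\widehat g$ over all measurable predictors is
$$\mathcal E(\widehat g)=\int(\widehat g-r)^2p .$$

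Fix $B\ge2$ and put $\mathcal X=\{x:|x|\le B\}$. Let $\varphi$ be the standard Gaussian density. We write
$$\|G\|^2=\int|G|^2/\varphi ,$$
and use $\|\cdot\|_2$ for the Lebesgue $L_2$ norm and $|D|_1$ for the total variation norm of a measure. The symbol $[a/b]_B$ denotes $a/b$ clipped to $[-B,B]$, with value zero if $b\le0$.

For $\beta>0$ put $\ell=\lceil\beta\rceil-1$. The Hölder ball $C^\beta(R)$ consists of functions whose derivatives of order at most $\ell$ are bounded by $R$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $R$.

Our main regression class $\mathcal F(B)$ consists of the real functions
$$g(x)=\int_{\mathbb C^d}e^{\langle\zeta,x\rangle}\nu(d\zeta),\qquad \int e^{|\zeta|^2/B}\,|\nu|(d\zeta)\le B,$$
where $\nu$ is a complex measure and $\langle\cdot,\cdot\rangle$ is bilinear. On $\mathcal X$, such a function is bounded by $B_0=Be^{B(B+1)^2/4}$ and is $B_0$-Lipschitz. The identity
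$$\langle v,x\rangle^l=\frac{l!}{2\pi}\int_0^{2\pi}e^{-ilt}\exp\{e^{it}\langle v,x\rangle\}\,dt\tag{1}$$
shows that $\mathcal F(2)$ contains every $\langle v,\cdot\rangle$ with $|v|\le1$. Kernel examples are given in Section 4.

The proxy law does not identify $r$, even when $f(x)=x$ is known. For $d=1$, let $K_0\propto\varphi/\cosh$, and let $P_1,P_2$ be uniform on $\{-1,1\}$ and $\{-1,0,1\}$. The pairs $(P_1,P_2*K_0)$ and $(P_2,P_1*K_0)$ have the same $p$ and different $r$. For large $B$, both satisfy every assumption below.

## 3. SSL with an Unknown Error Law

### 3.1 Estimation

The method takes a pilot estimate $\widehat p$ of the proxy density, a sparsity level $s$, and a resolution $\rho\le1$. Fix a $\rho$-net of $\mathcal X$ with at most $(3B/\rho)^d$ points. Let $\mathcal S$ be the set of measures $\sum_{i=1}^sa_i\delta_{x_i}$ with $x_i$ in the net, $a_i\in(\rho/s)\mathbb Z$, and $\sum_i|a_i|\le BB_0$.

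**Stage 1: fit an error density to each candidate latent law.** For every $Q\in\mathcal S$, let $K_Q$ solve the convex problem
$$\text{minimize }\|Q*K'-\widehat p\|\quad\text{over }0\le K'\le B\varphi\tag{2}$$
to within $n^{-2}$. Choosing from a fixed countable dense set makes $K_Q$ measurable.

**Stage 2: select a predictor with the labels.** Let $\widehat g$ minimize the labeled squared error over
$$\big\{[(A*K_Q)/\widehat p\,]_B:\ A,Q\in\mathcal S\big\}.$$
Here $Q$ stands in for $P$, and $A$ for $fP$.

### 3.2 Generalization Error Bounds

Each result states which of the following conditions it uses.

- **(A1)** *Bounded signal and sub-Gaussian response noise.* $X\in\mathcal X$, $|f(X)|\le B$, and $\mathbb E[e^{t\mu}\mid X,Z]\le e^{B^2t^2/2}$ for all $t$.
- **(A2)** *Sub-Gaussian error density.* $K\le B\varphi$.
- **(A3)** *Finite resolution.* For some $H\ge1$ and $\gamma\in(0,1]$, $\|K(\cdot-x)-K(\cdot-x')\|\le H|x-x'|^\gamma$ for $x,x'\in\mathcal X$.
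- **(A4)** *Lower envelope.* $K\ge\varphi/B$.
- **(A5)** *Hölder error density.* $K/\varphi\in C^\beta(B)$.

The latent law may be discrete, singular or continuous, and it is unrelated to $f$. For suitable $B$, (A2) covers every bounded density with compact support. Condition (A3) allows jumps. Condition (A4) plays the role of the usual lower bound on a design density. The characteristic function of the error may have zeros.

For $g\in\mathcal F(B)$, define $\epsilon^2=\mathbb E[(f(X)-g(X))^2]$ and
$$a_s=\inf_Q\Big\{\|(Q-P)*K\|^2+\|(gQ-gP)*K\|^2\Big\}.$$
The infimum is over signed measures on $\mathcal X$ with at most $s$ atoms and $|Q|_1\le B$. Put $\kappa=1$ if (A4) holds, and $\kappa=1/2$ otherwise. Proofs are collected in the appendix.

**Theorem 3.1 (Prediction error).** *Assume (A1)–(A3). Let $\widehat p$ be independent of the labeled sample, with $\mathbb E\|\widehat p-p\|^2\le\delta^2$. Let $n\ge2$, $1\le s\le n$ and $\rho=(Hn^2)^{-1/\gamma}$. For every $g\in\mathcal F(B)$ and $\eta\in(0,1/4]$,*
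$$\mathbb E\,\mathcal E(\widehat g)\le C\Big\{\epsilon^2+(\delta^2+a_s)^{\kappa-\eta}+\frac{sd\log(Hn)}n\Big\},\qquad a_s\le \frac Cs .$$
*The constant $C$ depends only on $B,\gamma,\eta$, and not on $d$ or $H$.*

Balancing the terms that involve $s$ gives the following.

**Corollary 3.2.** *If $t=d\log(Hn)/n\le1$ and $s=\lfloor t^{-1/(1+\kappa)}\rfloor$, then*
$$\mathbb E\,\mathcal E(\widehat g)\le C\big\{\epsilon^2+\delta^{2(\kappa-\eta)}+t^{\kappa/(1+\kappa)-\eta}\big\}.$$

The label exponent is nearly $1/2$ under (A4), and nearly $1/3$ without it. Apart from $\log H$, the whole difficulty of the error law is charged to $\delta$, which needs no labels. The pilot can be any density model trained on independent proxies. If $P$ has at most $s$ atoms, then $a_s=0$ and the label cost is nearly parametric.

Problem (2) is ill-posed, so $K_Q$ need not be close to $K$. The next inequality shows that this does not harm prediction.

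**Theorem 3.3 (Stability).** *Let $D$ be a complex measure on $\mathcal X$ with $|D|_1\le B$, let $|G|\le B\varphi$, and let $g\in\mathcal F(B)$. For every $\eta\in(0,1)$,*
$$\|(gD)*G\|\le C\,\|D*G\|^{1-\eta},$$
*where $C$ depends only on $B$ and $\eta$.*

Because the constants are free of $d$, the saving in labels can be exponential.

**Theorem 3.4 (Exponential separation).** *For $d\ge2$, consider the models that satisfy (A1), (A2) and (A4) with $B=2$, and in which $f\in\mathcal F(2)$ and $K/\varphi$ is $d$-Lipschitz.*

*(a) If $N\le2^{d-2}$, every estimator has worst-case expected excess risk at least an absolute constant $c_0>0$, even when all observations are labeled.*

*(b) For every $\varepsilon>0$, worst-case expected excess risk at most $\varepsilon$ is attained with $C_\varepsilon d\log d$ labels and a finite number of unlabeled proxies depending only on $d$ and $\varepsilon$.*

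### 3.3 Optimal tuning and rates

Now fix $d$, $\beta$ and $B$. For a class $\mathcal G$ of regression functions, let
$$\mathfrak M(n,N;\mathcal G)=\inf_{\widehat g}\ \sup\ \mathbb E\,\mathcal E(\widehat g).$$
The supremum is over all models satisfying (A1), (A2), (A4) and (A5) with $f\in\mathcal G$.

**Theorem 3.5 (Minimax rate).** *Let $N\ge n\ge2$.*

*(a) For every $\eta>0$,*
$$\mathfrak M(n,N;\mathcal F(B))\le C\Big(n^{-\frac{2\beta+d}{2\beta+2d}+\eta}+N^{-\frac{2\beta}{2\beta+d}+\eta}\Big).$$
*The bound is attained with a kernel density pilot, sample splitting, and $s\asymp n^{d/(2\beta+2d)}$.*

*(b) Let $f_0(x)=x_1/2$. For every $q\ge1$ and $N\le n^q$,*
$$\mathfrak M(n,N;\{f_0\})\ge c\Big(n^{-\frac{2\beta+d}{2\beta+2d}}+N^{-\frac{2\beta}{2\beta+d}}\Big).$$

*The constants depend only on $B,\beta,d$ and, respectively, on $\eta$ and $q$.*

Taking $N=n$ shows that the supervised exponent is $2\beta/(2\beta+d)$. Every polynomial surplus of proxies improves it, for all $\beta$ and $d$. The class is fixed, so this gain meets the criterion of Göpfert et al. (2019). Among polynomial sample sizes, the gain saturates at
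$$N\asymp n^{1+d^2/\{4\beta(\beta+d)\}}.$$
From that point on, the rate is that of ordinary regression with smoothness $\beta+d/2$. For $\beta=1$ and $d=20$, the exponent rises from $1/11$ to $11/21$.

For comparison, let $\mathfrak M_K(n)$ be the supervised minimax risk over the same models with $f\in\mathcal F(B)$, when $K$ is fixed and known.

**Proposition 3.6 (Known error law).** *For every $\eta>0$ and all large $n$,*
$$c\,n^{-\frac{2\beta+d}{2\beta+2d}}\le\sup_K\mathfrak M_K(n)\le C\,n^{-\frac{2\beta+d}{2\beta+2d}+\eta},$$
*where $K$ ranges over the densities satisfying (A2), (A4) and (A5).*

In worst-case exponent, unlabeled proxies are thus worth as much as knowledge of the error law, which they cannot identify.

### 3.4 Practical considerations

The level $s$ can be chosen on a held-out half of the labels. By Lemma A.4, this costs a constant factor and an additional $O(\log n/n)$. Stage 1 uses no labels, so it can be shared across tasks. However, it solves $\exp\{O(sd\log(Hn))\}$ convex programs. Our results concern sample size, and we do not claim a polynomial-time method.

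## 4. Application to Kernel Regression

### 4.1 Setup

Following Kim and Kim (2026), suppose that $f$ lies in a ball $\mathcal H_R$ of radius $R>0$ in a reproducing kernel Hilbert space. We consider Gaussian kernels $e^{-|x-x'|^2/(2\sigma^2)}$, polynomial kernels $(1+\langle x,x'\rangle)^l$ with $l\ge1$, and Matérn kernels. The spaces of the last family are Sobolev spaces.

### 4.2 Generalization bounds and rates

**Corollary 4.1.** *For Gaussian and polynomial kernels, $\mathfrak M(n,N;\mathcal H_R)$ satisfies both bounds of Theorem 3.5, with constants that also depend on $R$ and the kernel.*

The functions in these spaces are entire. No finite degree of smoothness can replace that property.

**Theorem 4.2.** *For all $\alpha,R,\eta>0$ there are $c,C>0$ such that, for all $N\ge n\ge2$,*
$$\frac{c\,n^{-2\beta/(2\beta+d)}}{(\log N)^{2(\alpha+\beta+1)}}\le\mathfrak M(n,N;C^\alpha(R))\le C\,n^{-2\beta/(2\beta+d)+\eta}.$$
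*The same bounds hold for a Matérn ball of Sobolev order $t$, with $\alpha=\lceil t\rceil$.*

For these classes, the exponent is the supervised one whenever $\log N=n^{o(1)}$. Gaussian kernels and sufficiently smooth Matérn kernels both obey polynomial upper bounds on their eigenvalues. Such a bound therefore does not decide whether unlabeled proxies help at a fixed noise level.

## 5. Discussion

Additive measurement error by itself ties the proxy law to the Bayes predictor. For the entire regression functions studied here, this tie moves the curse of dimensionality from the labels to the unlabeled sample. No cluster assumption, replicate or identification condition is needed.

The results have four limitations. The error must be additive and independent, which is narrower than the channels of Kim and Kim (2026), and the matching rates require a two-sided Gaussian envelope. The upper bounds lose an arbitrarily small exponent, with constants that grow quickly as $\eta\to0$. The lower bound on the label term is proved only for polynomial $N$. Finally, the estimator is not efficient, and it is open whether its label rate can be attained in polynomial time.

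# APPENDIX

## A. Proof

### A.1 Proofs for Section 3

Constants may change from line to line. They do not depend on $d$ in Lemmas A.1–A.4 or in the proofs of Theorems 3.1, 3.3 and 3.4.

#### A.1.1 Notation and basic identities

Since $\|\varphi(\cdot-x)\|^2=e^{|x|^2}$, every measure $D$ on $\mathcal X$ and every $|G|\le\varphi$ satisfy
$$\|D*G\|\le e^{B^2/2}|D|_1.\tag{3}$$

We write $\Phi$ for a function of the form $Ce^{C|w|}\varphi(w)$, so $\|\Phi\|<\infty$. For $|G|\le\Phi$ and $\zeta\in\mathbb C^d$, put $\mathscr LG(\zeta)=\int e^{\langle\zeta,w\rangle}G(w)\,dw$, and define $\mathscr LD$ likewise. Then $\mathscr L(D*G)=\mathscr LD\cdot\mathscr LG$. Since $1/\varphi(w)=\int e^{\langle\sigma,w\rangle-|\sigma|^2/2}d\sigma$, Plancherel's theorem gives
$$\|G\|^2=(2\pi)^{-d}\iint|\mathscr LG(\sigma/2+i\tau)|^2e^{-|\sigma|^2/2}\,d\tau\,d\sigma.\tag{4}$$

In all lower bounds, $X$ lies in the unit ball, $|f(X)|\le1/2$, and $Y\in\{\pm1\}$ has mean $f(X)$ given $(X,Z)$. Thus (A1) holds.

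We let $\psi\ne0$ be a smooth function supported in $(0,1)^d$ whose moments of degree less than $M$ vanish, for a fixed $M\ge2$. Put $\psi_h=\psi(\cdot/h)$. For $h\le1$, any sum $h^\beta\sum_j\pm\psi_h(\cdot-z_j)$ over disjoint cubes lies in $C^\beta(C)$. This remains true after convolution with a measure of total variation at most 2. If the result $G$ is supported in a fixed ball and $a$ is a small enough constant, then $K=\varphi+aG$ is a density with $\varphi/2\le K\le2\varphi$ and $K/\varphi\in C^\beta(2)$. We call such a $K$ *admissible*.

#### A.1.2 Auxiliary lemmas

The first lemma moves one factor of a product while the other stays fixed. Its ingredients are classical; see Borwein and Erdélyi (1995).

**Lemma A.1 (Shifting one factor).** *Let $F_1,F_2$ be complex polynomials with $\deg F_1\le j$ and $\deg F_1F_2\le k$. For $\lambda\in\mathbb C$ and $y>0$,*
$$|F_1(\lambda)F_2(0)|\le(k+1)\,e^{j|\lambda|/y+ky}\Big(\frac12\int_{-1}^1|F_1F_2|^2\Big)^{1/2}.$$

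*Proof.* Assume that both polynomials are nonzero. Replace each zero in the upper half-plane by its conjugate, and call the results $F_1^\circ,F_2^\circ$. This preserves their moduli on $\mathbb R$. If a zero $a$ becomes $a^\circ$, then $|iy-a^\circ|\ge\max\{|a|,y\}$. Hence $|\lambda-a|\le(1+|\lambda|/y)|iy-a^\circ|$. Multiplying over the zeros gives
$$|F_1(\lambda)F_2(0)|\le e^{j|\lambda|/y}\,|F_1^\circ(iy)F_2^\circ(iy)|.$$

For any $F$ of degree at most $k$, the maximum principle for $z^{-k}F((z+z^{-1})/2)$ on $|z|\ge1$ gives
$$|F(iy)|\le\big(y+\sqrt{1+y^2}\big)^k\max_{[-1,1]}|F|\le e^{ky}\max_{[-1,1]}|F|.$$
Expansion in Legendre polynomials and Cauchy–Schwarz give $\max_{[-1,1]}|F|^2\le(k+1)^2\cdot\frac12\int_{-1}^1|F|^2$. Apply both facts to $F=F_1^\circ F_2^\circ$. ∎

**Lemma A.2 (Exponential multipliers).** *Let $0<y\le1/50$. Let $D$ be a complex measure on $\mathcal X$ with $|D|_1\le1$, and let $|G|\le\varphi$. For every unit vector $v\in\mathbb R^d$ and $\lambda\in\mathbb C$,*
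$$\|(e^{\lambda\langle v,\cdot\rangle}D)*G\|\le C(B,y)\,e^{2y|\lambda|^2}\|D*G\|^{1-25y}.$$

*Proof.* It suffices to show, for all $L\ge L_0(B,y)$, that
$$\|(e^{\lambda\langle v,\cdot\rangle}D)*G\|\le Ce^{2y|\lambda|^2+25yL}\big(\|D*G\|+e^{-L}\big).\tag{5}$$
Indeed, $\|D*G\|\le C$ by (3), and we may take $L=\max\{L_0,\log(1/\|D*G\|)\}$. If $D*G=0$, we let $L\to\infty$.

If $|\lambda|^2>L/y$, then (3) bounds the left side of (5) by $Ce^{B|\lambda|}\le Ce^{2y|\lambda|^2-L}$. So assume $|\lambda|^2\le L/y$.

*Step 1: pass to polynomials.* Let $T_j$ be the Taylor polynomial of degree $j$ of the exponential. Put $j=\lceil y^2L\rceil$ and $m=\lceil20L\rceil$. For $t\in\mathbb C$, define
$$D_t=T_j(it\sqrt L\langle v,\cdot\rangle)D,\qquad G_t=T_m(it\sqrt L\langle v,\cdot\rangle)G.$$
For fixed $\zeta$, the values $\mathscr LD_t(\zeta)$ and $\mathscr LG_t(\zeta)$ are polynomials in $t$ of degrees at most $j$ and $m$. Apply Lemma A.1 at $t_*=\lambda/(i\sqrt L)$, square, and integrate as in (4). Since $G_0=G$,
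$$\|D_{t_*}*G\|\le(j+m+1)e^{j|t_*|/y+(j+m)y}\max_{-1\le t\le1}\|D_t*G_t\|.$$
For large $L$ we have $j\le2y^2L$ and $j+m\le23L$. Therefore $j|t_*|/y\le2y|\lambda|\sqrt L\le y|\lambda|^2+yL$, and
$$\|D_{t_*}*G\|\le Ce^{y|\lambda|^2+25yL}\max_{-1\le t\le1}\|D_t*G_t\|.\tag{6}$$

*Step 2: truncation error for $D$.* If $|a|\le B\sqrt{L/y}$ and $L\ge L_0$, then $l!\ge(l/e)^l$ gives
$$|e^a-T_j(a)|\le\sum_{l>j}\big(eBy^{-5/2}L^{-1/2}\big)^l\le e^{-L}.$$
Write $\chi_t=e^{it\sqrt L\langle v,\cdot\rangle}$. We obtain $|D_t-\chi_tD|_1\le e^{-L}$ for $t\in[-1,1]$ and for $t=t_*$.

*Step 3: truncation error for $G$.* Let $t\in[-1,1]$, $l=m+1$ and $E_t=G_t-\chi_tG$. Then $|E_t(z)|\le|\sqrt L\langle v,z\rangle|^l\varphi(z)/l!$. Let $\xi\sim\varphi$ and $x\in\mathcal X$. Cauchy–Schwarz and $\mathbb E\langle v,\xi\rangle^{4l}\le(2l)^{2l}$ give
$$\|E_t(\cdot-x)\|^2\le\frac{L^l}{(l!)^2}\,\mathbb E\big[\langle v,\xi\rangle^{2l}e^{\langle x,\xi\rangle+|x|^2/2}\big]\le e^{3B^2/2}\Big(\frac{2e^2L}l\Big)^l\le Ce^{-2L}.$$

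*Step 4: combine.* We have
$$D_t*G_t=\chi_t\cdot(D*G)+(D_t-\chi_tD)*(\chi_tG)+D_t*E_t.$$
For $t\in[-1,1]$ we have $|\chi_t|=1$, so Steps 2–3 and (3) give $\|D_t*G_t\|\le\|D*G\|+Ce^{-L}$. Insert this in (6). By Step 2, replacing $D_{t_*}$ with $\chi_{t_*}D=e^{\lambda\langle v,\cdot\rangle}D$ costs at most $Ce^{-L}$. This proves (5). ∎

**Lemma A.3 (Ratios).** *Assume (A1)–(A2). Let $|g(X)|\le B_0$ and $u_g=(gP)*K$. For any functions $\widetilde u,\widetilde p$ and $\eta\in(0,1/2)$,*
$$\mathcal E([\widetilde u/\widetilde p]_B)\le2\,\mathbb E(f(X)-g(X))^2+C\big(\|\widetilde u-u_g\|^2+\|\widetilde p-p\|^2\big)^{\kappa(1-\eta)}.$$

*Proof.* Put $r_g=u_g/p$ and $\Delta=|[\widetilde u/\widetilde p]_{B_0}-r_g|\le2B_0$. Since $|r|\le B\le B_0$, we have $|[\widetilde u/\widetilde p]_B-r|\le\Delta+|r_g-r|$. Jensen's inequality gives $\int(r_g-r)^2p\le\mathbb E(f(X)-g(X))^2$. It remains to bound $\int\Delta^2p$.

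Considering separately the cases $|\widetilde p-p|\ge p/2$ and $|\widetilde p-p|<p/2$ gives
$$p\Delta\le2|\widetilde u-u_g|+4B_0|\widetilde p-p|.$$
Also $\|p\Delta\|\le C$ by (3). Cauchy–Schwarz gives $\int\Delta^2p\le2B_0\|p\Delta\|$, which settles $\kappa=1/2$.

Under (A4), Jensen's inequality gives $p(w)\ge B^{-1}\varphi(w)e^{\langle w,\mathbb EX\rangle-B^2/2}$. Hence, by Hölder's inequality,
$$\int\Delta^2p\le\|p\Delta\|^{2(1-\eta)}\Big(\int\Delta^2(\varphi/p)^{1/\eta-2}\varphi\Big)^\eta\le C\|p\Delta\|^{2(1-\eta)}.\qquad∎$$

**Lemma A.4 (Finite selection).** *Assume (A1). Least squares on $n$ labeled pairs over a fixed finite class $\mathcal G$ of functions bounded by $B$ satisfies*
$$\mathbb E\,\mathcal E(\widehat g)\le4\min_{g\in\mathcal G}\mathcal E(g)+32B^2\log|\mathcal G|/n.$$

*Proof.* Put $\xi=Y-r(\widehat X)$. By (A1) and Hoeffding's lemma, $\mathbb E[e^{t\xi}\mid\widehat X]\le e^{B^2t^2}$. The excess loss of $g$ is $l_g=\Delta^2-2\Delta\xi$, where $\Delta=(g-r)(\widehat X)$. For $\lambda=1/(8B^2)$,
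$$\mathbb Ee^{-\lambda l_g}\le\mathbb Ee^{-\lambda\Delta^2/2}\le e^{-\lambda\mathcal E(g)/4}.$$
Thus $\mathbb E\max_g\exp\{\lambda n\mathcal E(g)/4-\lambda\sum_il_{g,i}\}\le|\mathcal G|$. Apply Jensen's inequality at $g=\widehat g$, and use $\mathbb E\sum_il_{\widehat g,i}\le n\min_g\mathcal E(g)$. ∎

The next lemma adapts the argument of Siegel and Xu (2024).

**Lemma A.5 (Sparse approximation).** *Assume (A1) and (A5), and let $g\in\mathcal F(B)$. After enlarging $B$ to a constant depending on $B,\beta,d$, condition (A3) holds with $H=C$ and $\gamma=\min\{\beta,1\}$, and $a_s\le Cs^{-1-2\beta/d}$.*

*Proof.* By (A5), on any fixed bounded set, the functions $x\mapsto K(w-x)$ and $x\mapsto g(x)K(w-x)$ have $C^\beta$ norm at most $\Phi(w)$. This gives (A3).

Divide the original cube $[-B,B]^d$ into $k=l^d$ equal subcubes. Let $I$ be tensor-product Lagrange interpolation of degree $\lceil\beta\rceil-1$ on each subcube. Either function $F$ above satisfies $|F-IF|\le Cl^{-\beta}\Phi(w)$. Define $I^*$ by $\int F\,d(I^*Q)=\int IF\,dQ$. Then $I^*Q$ has at most $Ck$ atoms, and $|I^*Q|_1\le C|Q|_1$.

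Let $P_k$ be the empirical measure of $k$ independent draws from $P$, and put $Q=P_k+I^*(P-P_k)$. The quantity
$$\int F\,d(Q-P)=\int(F-IF)\,d(P_k-P)$$
has second moment at most $Cl^{-2\beta}\Phi(w)^2/k$. Divide by $\varphi(w)$, integrate, and sum over the two choices of $F$. Some realization of $Q$ then has error at most $Ck^{-1-2\beta/d}$, with at most $Ck$ atoms and $|Q|_1\le C$. Take $k\asymp s$. For bounded $s$, take $Q=0$. ∎

**Lemma A.6 (Kernel estimates).** *Assume (A1) and (A5). From $m\ge2$ proxies one can construct $\widehat p$ with*
$$\mathbb E\|\widehat p-p\|^2\le C_\eta m^{-2\beta/(2\beta+d)+\eta}$$
*for every $\eta>0$. From $m$ labeled pairs one can estimate $u$ at the same rate.*

*Proof.* Use a bounded kernel supported in the unit ball, with integral one and vanishing moments of degrees $1,\ldots,\lceil\beta\rceil-1$. Take bandwidth $b=m^{-1/(2\beta+d)}$. To estimate $u$, weight the observations by $Y_i$.

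On the unit ball around $w$, both $p$ and $u$ have $C^\beta$ norm at most $\Phi(w)$. The bias at $w$ is therefore at most $Cb^\beta\Phi(w)$, and the variance is at most $C\Phi(w)/(mb^d)$. Set the estimate to zero for $|w|>t=2\sqrt{\log m}$. The risk is at most
$$Cb^{2\beta}+\frac{Ct^de^{Ct}}{mb^d}+\int_{|w|>t}\frac{\Phi^2}\varphi .$$
The last term is at most $Ce^{-t^2/4}=C/m$, and $t^de^{Ct}\le C_\eta m^\eta$. ∎

**Lemma A.7 (Reduction to testing).** *Consider binary-response models with admissible error densities, indexed by $\Omega\subset\{\pm1\}^k$, where $k\ge28$ and $|\Omega|\ge2^{k-1}$. Write $\Delta p=p_\omega-p_{\omega'}$ and $\Delta u=u_\omega-u_{\omega'}$. Let $O$ be a fixed ball. Suppose that*

*(i) $2\int\{n(\Delta u)^2+N(\Delta p)^2\}/p_{\omega'}\le k/100$ for all pairs;*

*(ii) $\|\Delta u-r_{\omega'}\Delta p\|_{L_2(O)}\ge\varepsilon$ for all pairs at Hamming distance more than $k/4$.*

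*Then every estimator has $\max_\omega\mathbb E\,\mathcal E(\widehat g)\ge c\varepsilon^2$, where $c$ depends only on $O$ and $d$.*

*Proof.* A labeled pair has density $(p+yu)/2\ge p/4$ for $y=\pm1$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence for each observation, (i) shows that any two sample laws have divergence at most $k/100$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ points. So $\Omega$ contains at least $e^{k/8}/2\ge e^{k/10}$ points at mutual distance more than $k/4$. By Fano's inequality, any test among them has average error probability at least $1/2$.

On $O$, every $p_\omega$ lies between two positive constants. Also $r_\omega-r_{\omega'}=(\Delta u-r_{\omega'}\Delta p)/p_\omega$. By (ii), the selected Bayes predictors are $c\varepsilon$-separated in $L_2(O)$. Applying the testing bound to the one nearest to $\widehat g$ proves the claim. ∎

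**Lemma A.8 (A binomial latent law).** *Let $L\ge1$ be an integer and $0<\theta\le1/2$. Suppose that $f((1-2l/L)e_1)=(-1)^l\theta$ for $l=0,\ldots,L$. If $0<h\le1/(28L)$ and $(n+4^{-L}N)h^{2\beta+d}\le1$, then*
$$\mathfrak M(n,N;\{f\})\ge c(\beta,d)\,\theta^2h^{2\beta}/L^2.$$

*Proof.* Put $\tau=\delta_{-2e_1/L}$ and
$$P=\delta_{e_1}*\Big(\frac{\delta_0+\tau}2\Big)^{*L},\qquad\Lambda=\Big(\frac{\delta_0-\tau}2\Big)^{*L}.$$
Then $fP=\theta\,\delta_{e_1}*\Lambda$. Since $(\delta_0+\tau)*(\delta_0-\tau)=\delta_0-\tau*\tau$, we have $|P*\Lambda|_1=2^{-L}$. The measure $\Lambda*\Lambda$ has $2L+1$ atoms, spaced $2/L$ apart, and total variation one.

Place $k\ge28$ disjoint cubes $z_j+(0,h)^d$ in $(0,1/L)\times(0,1)^{d-1}$, with $kh^d\ge2^{-d}/L$. For $\omega\in\{\pm1\}^k$, set
$$V_\omega=ah^\beta\sum_j\omega_j\psi_h(\cdot-z_j),\qquad K_\omega=\varphi+\Lambda*V_\omega.$$
These densities are admissible for a small constant $a$, and all perturbations are supported in a fixed ball $O$.

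Put $v=\|V_\omega-V_{\omega'}\|_2$. The translates that make up $\Delta u$ have disjoint supports, so
$$\|\Delta p\|_2\le2^{-L}v,\qquad\theta v(2L+1)^{-1/2}\le\|\Delta u\|_2\le\theta v.$$
Since $v^2\le Ca^2kh^{2\beta+d}$, condition (i) of Lemma A.7 holds for small $a$. Since $|r_{\omega'}|\le\theta$ and $(2L+1)4^{-L}\le3/4$,
$$\|\Delta u-r_{\omega'}\Delta p\|_2\ge(1-\sqrt3/2)\,\theta v(2L+1)^{-1/2}.$$
At Hamming distance more than $k/4$ we have $v^2\ge ch^{2\beta}/L$. Lemma A.7 completes the proof. ∎

#### A.1.3 Proof of Theorem 3.3

By scaling, assume $|D|_1\le1$ and $|G|\le\varphi$. Let $y=\min\{\eta/50,1/(2B)\}$, and write $\zeta=\sigma+i\tau$ with $\sigma,\tau\in\mathbb R^d$. Apply Lemma A.2 in direction $\sigma$ to the measure $e^{i\langle\tau,\cdot\rangle}D$, whose total variation is at most one. Then apply it in direction $\tau$ to $D$. This gives
$$\|(e^{\langle\zeta,\cdot\rangle}D)*G\|\le Ce^{2y|\zeta|^2}\|D*G\|^{(1-25y)^2}\le Ce^{|\zeta|^2/B}\|D*G\|^{1-\eta},$$
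where the last step uses $\|D*G\|\le C$. Integrate against $|\nu|$ and use Minkowski's inequality. ∎

#### A.1.4 Proof of Theorem 3.1

*Step 1: rounding.* Take a measure within $n^{-4}$ of the infimum defining $a_s$. Move its atoms to the net and round its weights toward zero, obtaining $Q\in\mathcal S$ with $|Q|_1\le B$. Round the weights of $gQ$ toward zero, obtaining $A\in\mathcal S$. By (A3), (3) and the Lipschitz bound on $g$, these changes cost at most $C(H\rho^\gamma+\rho)\le Cn^{-2}$. Thus
$$\|(Q-P)*K\|+\|(gQ-gP)*K\|+|A-gQ|_1\le C(\sqrt{a_s}+n^{-2}).\tag{7}$$

*Step 2: one candidate is accurate.* Put $b=\|\widehat p-p\|+\sqrt{a_s}+n^{-2}$, and suppose first that $b\le1$. The true $K$ is feasible in (2), so
$$\|Q*(K_Q-K)\|\le2\|Q*K-\widehat p\|+n^{-2}\le Cb.$$
Since $|K_Q-K|\le B\varphi$, Theorem 3.3 gives $\|(gQ)*(K_Q-K)\|\le Cb^{1-\eta/2}$. Now
$$A*K_Q-u_g=(A-gQ)*K_Q+(gQ)*(K_Q-K)+(gQ-gP)*K.$$
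By (3) and (7), its norm is at most $Cb^{1-\eta/2}$. Lemma A.3, used with $\eta/2$, shows that this candidate has excess risk at most $2\epsilon^2+Cb^{2(\kappa-\eta)}$. If $b>1$, the same bound holds because $\mathcal E\le4B^2$.

*Step 3: selection.* We have
$$\log|\mathcal S|\le s\{d\log(3B/\rho)+\log(3BB_0s/\rho)\}\le Csd\log(Hn).$$
Apply Lemma A.4 conditionally on $\widehat p$, and then average using Jensen's inequality. The term $n^{-4(\kappa-\eta)}\le1/n$ is absorbed.

Finally, let $Q$ be the empirical measure of $s$ independent draws from $P$. By (3), the expression defining $a_s$ has expectation at most $C/s$. ∎

#### A.1.5 Proof of Theorem 3.4

*(a)* Let $P$ be uniform on $\{\pm e_1\}$ and $f(x)=x_1/2$. Let $\omega(z)\in\{\pm1\}$ be an arbitrary function of the signs of $z_2,\ldots,z_d$. Put
$$\chi(z)=\min\Big\{1,\ d\min_{i\ge2}|z_i|\Big\},\qquad k_\omega(z)=1+\tfrac12\omega(z)\chi(z)\sin z_1,\qquad K_\omega=k_\omega\varphi.$$
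Then $K_\omega$ is a density, $1/2\le k_\omega\le3/2$, and $k_\omega$ is $d$-Lipschitz. Also $p_\omega\ge c\varphi$ and
$$r_\omega(w)=\frac12\tanh\Big(w_1+\frac12\log\frac{k_\omega(w-e_1)}{k_\omega(w+e_1)}\Big).$$

On $E=\{|w_1|\le1/2,\ \chi(w)=1\}$, the logarithm has sign $-\omega(w)$, and its modulus lies between two positive absolute constants. So the two possible values of $r_\omega(w)$ differ by at least $c$. A union bound gives $\int_{\{\chi=1\}}\varphi\ge1-\sqrt{2/\pi}$, and hence $\int_E\varphi\ge c$.

Draw the $2^{d-1}$ entries of $\omega$ as independent fair signs. The sign pattern of $(\widehat X_2,\ldots,\widehat X_d)$ within each observation is uniform. Given that pattern, the law of the observation depends only on the corresponding entry of $\omega$. Each pattern is unobserved with probability at least $1-N2^{1-d}\ge1/2$. In that event, its entry remains a fair sign given the data. Integrating the squared error over $E$ gives an average excess risk of at least $c_0$.

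*(b)* For a unit vector $v$, we have $|\partial_vK(z)|\le(d+2|\langle v,z\rangle|)\varphi(z)$ almost everywhere. So (A3) holds with $\gamma=1$ and $H=Cd$. Lemma A.6, with $\beta=1$ and $B=d$, makes $\delta$ uniformly small using finitely many unlabeled proxies. Apply Corollary 3.2 with $B=2$ and $g=f$. ∎

#### A.1.6 Proof of Theorem 3.5

*(a)* We may assume $n\ge4$. Use $\lceil n/2\rceil$ labeled pairs in Stage 2, and build $\widehat p$ from the remaining proxies, of which there are at least $N/3$. Apply Theorem 3.1 with $g=f$ and the enlarged $B$ of Lemma A.5. Together with Lemma A.6, it bounds the risk by
$$C\big(N^{-2\beta/(2\beta+d)+\eta}+s^{-1-2\beta/d}\big)^{1-\eta}+Cs\log n/n.$$
Take $s\asymp n^{d/(2\beta+2d)}$ and rename $\eta$.

*(b)* We use only that $f=f_0$ is smooth and odd, is positive where $x_1>0$, and satisfies $|f|\le1/2$ on the unit ball.

Lemma A.8 with $L=1$, $\theta=f(e_1)$ and $h=(2N)^{-1/(2\beta+d)}/28$ gives the term in $N$. Since $N\le n^q$, it also settles bounded $n$. For the term in $n$, we perturb the latent law and compensate in the error law, so that the proxy density barely changes.

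Fix an integer $M>q(\beta+d)$ for the vanishing moments of $\psi$, and put $J=2M+1$. Let $l$ be a power of two with $l\asymp n^{1/(2\beta+2d)}$. Set
$$k=l^d,\qquad h=\frac1{8l\sqrt d},\qquad\mathcal J=2h\{0,\ldots,l-1\}^d,\qquad I=\frac{e_1}2+[0,2lh]^d.$$
The cube $I$ does not depend on $n$ and lies in the ball of radius $3/4$. Let $O$ be the ball of radius $J+2$. Below we first fix a small constant $b$, then a small constant $a$, and then take $n$ large.

*Step 1: an error component with a flat spectrum.* We use the construction of Golay (1961). Start with $(\Gamma_1,\Gamma_2)=(\delta_0,\delta_0)$ and repeatedly apply
$$(\Gamma_1,\Gamma_2)\mapsto(\Gamma_1+\delta_z*\Gamma_2,\ \Gamma_1-\delta_z*\Gamma_2).$$
Let $z$ run through the vectors $2h\,2^ie_j$ with $0\le i<\log_2l$ and $j\le d$. The resulting measures have weights $\pm1$ on $\mathcal J$. By the parallelogram law, the squared moduli of their Fourier transforms sum to $2k$. Put
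$$U=ah^\beta(\Gamma_1+\delta_{e_1}*\Gamma_2)*\psi_h.$$
If $F$ is supported in $I$, the two parts of $U*F$ have disjoint supports. Plancherel's theorem then gives
$$\|U*F\|_2^2=2ka^2h^{2\beta}\|\psi_h*F\|_2^2.$$

For $z\in\mathcal J$, let $\psi_{h,z}=\psi_h(\cdot-e_1/2-z)$. The functions $\psi_h*(f\psi_{h,z})$ have disjoint supports. Each has squared norm of order $h^{3d}$, because $\psi*\psi\ne0$, $f$ is bounded below on $I$, and $f$ varies by $O(h)$ on each bump. Since $k\asymp h^{-d}$, all real coefficients $c_z$ satisfy
$$\Big\|U*\Big(f\sum_zc_z\psi_{h,z}\Big)\Big\|_2^2\asymp a^2h^{2\beta+d}\cdot\frac1k\sum_zc_z^2.\tag{8}$$

*Step 2: the models.* Let $\pi$ be a smooth density supported in the unit ball and positive on $I$. For $\omega\in\{\pm1\}^{\mathcal J}$, define
$$V_\omega=b\sum_z\omega_z\psi_{h,z},\qquad S_\omega=\delta_0+\sum_{i=1}^{J-1}(-V_\omega)^{*i},$$
$$P_\omega=\tfrac12(\delta_0+\pi+V_\omega),\qquad K_\omega=\varphi+U*S_\omega.$$
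For small $b$, $P_\omega$ is a probability measure and $|S_\omega-\delta_0|_1\le Cb\le1$. For small $a$, $K_\omega$ is admissible, and so $p_\omega\ge\varphi/4$. Using $(\delta_0+V_\omega)*S_\omega=\delta_0-(-V_\omega)^{*J}$ and $f(0)=0$, we obtain
$$2p_\omega=(\delta_0+\pi)*\varphi+U+\big[V_\omega*\varphi+\pi*U*S_\omega-U*(-V_\omega)^{*J}\big],$$
$$2u_\omega=(f\pi)*\varphi+U*(fV_\omega)*S_\omega+\big[(fV_\omega)*\varphi+(f\pi)*U*S_\omega\big].$$
Every term containing $U$ is supported in $O$.

*Step 3: the brackets are negligible.* Taylor expansion on each bump, together with the vanishing moments of $\psi$, gives
$$|V_\omega*\varphi|+|(fV_\omega)*\varphi|\le h^M\Phi,\qquad\|\pi*U\|_\infty+\|(f\pi)*U\|_\infty\le Ch^M.$$
Let $\widetilde\psi$ be the Fourier transform of $\psi$. For uniformly random $\omega$, Plancherel's theorem and Khintchine's inequality give
$$\mathbb E\|V_\omega^{*J}\|_2^2\le Ck^J\int|h^d\widetilde\psi(h\tau)|^{2J}d\tau\le Ch^{d(J-1)}\le Ch^{2M}.$$
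By Markov's inequality, $\|V_\omega^{*J}\|_2\le Ch^M$ on a set $\Omega$ containing at least half of the sign vectors. For $\omega\in\Omega$, both brackets therefore have norm $\|\cdot\|$ at most $Ch^M$.

*Step 4: separation and information.* Put $\varepsilon=abh^{\beta+d/2}$ and $W_\omega=U*(fV_\omega)$. By (8), $\|W_\omega\|_2\le C\varepsilon$. At Hamming distance more than $k/4$, (8) also gives $\|W_\omega-W_{\omega'}\|_2\ge c\varepsilon$. Moreover, $\|W_\omega*(S_\omega-\delta_0)\|_2\le Cb\varepsilon$. These constants do not depend on $a$ or $b$.

For small $b$, it follows that $\|\Delta u\|_{L_2(O)}\ge c\varepsilon-Ch^M$ for separated pairs in $\Omega$. All pairs in $\Omega$ satisfy $\|\Delta p\|\le Ch^M$ and $\|\Delta u\|\le C(\varepsilon+h^M)$. Since $h^M=o(\varepsilon)$, condition (ii) of Lemma A.7 holds with $c\varepsilon$. The left side of condition (i) is at most
$$C(n\varepsilon^2+Nh^{2M})\le Ca^2k+o(1),$$
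because $nh^{2\beta+d}\asymp k$ and $M>q(\beta+d)$. So (i) holds for small $a$. The minimax risk is at least $c\varepsilon^2\asymp n^{-(2\beta+d)/(2\beta+2d)}$. ∎

#### A.1.7 Proof of Proposition 3.6

For the upper bound, use least squares over the functions $[(A*K)/(Q*K)]_B$ with $A,Q\in\mathcal S$. By (7) and Lemmas A.3–A.5, the risk is at most $Cs^{-(1+2\beta/d)(1-\eta)}+Cs\log n/n$. Take $s\asymp n^{d/(2\beta+2d)}$.

For the lower bound, keep the objects of Section A.1.6 with $q=1$. Fix $K=\varphi+U$, and let $P_\omega=(1-t)\delta_0+t(\pi+V_\omega)$ with $t\le1/2$. Up to terms of norm $O(h^M)$,
$$\Delta p=t\,U*(V_\omega-V_{\omega'}),\qquad\Delta u=t\,(W_\omega-W_{\omega'}).$$
Estimate (8) also holds with $f$ replaced by one, so both norms are at most $Ct\varepsilon+Ch^M$. On $O$ we have $|r_\omega|\le Ct$. Separated pairs therefore satisfy
$$\|\Delta u-r_{\omega'}\Delta p\|_{L_2(O)}\ge t\varepsilon(c-Ct)-Ch^M.$$
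For small constants $t$ and $a$, Lemma A.7 applies with $N=n$ and gives $c\varepsilon^2$. ∎

### A.2 Proofs for Section 4

#### A.2.1 Proof of Corollary 4.1

Let $T\sim N(0,\sigma^{-2}I_d)$. Each $f$ in the Gaussian ball has the form $f(x)=\mathbb E[a(T)e^{i\langle T,x\rangle}]$ with $\mathbb E|a(T)|^2\le R^2$. For large $B'$, Cauchy–Schwarz gives
$$\mathbb E\big[|a(T)|e^{|T|^2/B'}\big]\le R\{1-4/(B'\sigma^2)\}^{-d/4}\le B'.$$
Thus $\mathcal H_R\subset\mathcal F(B')$. A polynomial kernel space is spanned by finitely many ridge powers, so (1) gives the same inclusion. Theorem 3.5(a), with $\max\{B,B'\}$ in place of $B$, gives the upper bound.

The two balls contain small multiples of $x_1e^{-|x|^2/(2\sigma^2)}$ and $x_1$, respectively. These functions have the properties listed at the start of the proof of Theorem 3.5(b), which gives the lower bound. ∎

#### A.2.2 Proof of Theorem 4.2

For the upper bound, estimate $p$ and $u$ from the labeled sample by Lemma A.6. Then apply Lemma A.3 with $g=f$, followed by Jensen's inequality.

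For the lower bound, take
$$L=\lceil\log N\rceil,\qquad h=\frac{(2n)^{-1/(2\beta+d)}}{28L},\qquad\theta=cL^{-\alpha},\qquad f(x)=\theta\cos\frac{\pi L(1-x_1)}2.$$
For small $c$, we have $f\in C^\alpha(R)$. Since $4^{-L}N\le1$, Lemma A.8 applies and gives
$$\mathfrak M(n,N;\{f\})\ge cL^{-2(\alpha+\beta+1)}n^{-2\beta/(2\beta+d)}.$$

For a Matérn ball, multiply $f$ by a fixed smooth, compactly supported function equal to one on the unit ball. With $\alpha=\lceil t\rceil$, the Sobolev norm of the product is at most a fixed multiple of $c$. The product therefore lies in $\mathcal H_R$ for small $c$, and the same bound applies. ∎
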